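\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\Large\bf Which Kernel Estimates on Binary Space Can Be Computed Quickly? (``Dirac'' Kernels, Rademacher-Walsh Polynomials and Sampling)}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
A kernel estimate built from $N$ binary patterns can be evaluated at $N$ test patterns by computing $N^2$ kernel values. Three devices are known to do better. A kernel close to the ``Dirac'' kernel can be handled by look-up, a kernel of low order can be expanded in Rademacher-Walsh polynomials, and a kernel whose values are not much larger than the permitted error can be sampled.

We ask whether any kernel can be evaluated quickly for some other reason. To every kernel that treats the $L$ features alike, and every additive error $\delta\geq0$, we attach an efficiently computable number $\Gamma$: the cost of the cheapest splitting of the kernel into three parts of these kinds.

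We show that time $N^{1+\varepsilon}(\Gamma L)^{O(1)}$ always suffices. Conversely, every kernel can be used to count orthogonal vectors in dimension proportional to $\log(\Gamma/L)$. Under the Orthogonal Vectors conjecture, the three devices are therefore optimal up to the power of $\Gamma$. No smoothness or positivity is assumed, and the dimension and the error are unrestricted.

\section{Introduction}

Let ${\bf x}_1,\dots,{\bf x}_N$ be prototype patterns in ${\cal B}=\{0,1\}^L$. A standard non-parametric estimate of the distribution from which they came is
\begin{equation}\label{est}
\hat p({\bf y})=\frac1N\sum_{j=1}^N K({\bf x}_j,{\bf y}).
\end{equation}
Expansion in the Rademacher-Walsh polynomials\footnote{For $S\subseteq\{1,\dots,L\}$ we write $\varphi_S({\bf x})=\prod_{l\in S}(2x_l-1)$ and call $|S|$ its order. Throughout, $|{\bf x}|$ is the number of ones in ${\bf x}$ (its weight), $d({\bf x},{\bf y})$ is the Hamming distance, $\langle\cdot,\cdot\rangle$ is the inner product over the integers, $\log$ is to base 2, and $V(a,k)=\sum_{s=0}^k\binom as$. We use the bound $V(a,k)\leq(ea/k)^k$ for $1\leq k\leq a$.} of order at most $t$ \cite{DH} gives Eq.~\ref{est} with the kernel
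\begin{equation}\label{trunc}
K_t({\bf x},{\bf y})=2^{-L}\sum_{|S|\leq t}\varphi_S({\bf x})\varphi_S({\bf y}).
\end{equation}
Mussa and Afzal \cite{MA} showed that $K_L$ is the Dirac kernel, equal to 1 when ${\bf x}={\bf y}$ and to 0 otherwise, and pointed out the saving in computation that this brings.

The Dirac kernel assigns probability zero to every unseen pattern. One may therefore prefer to truncate the expansion, to damp it as the Aitchison-Aitken kernel does \cite{AA}, or to use another similarity function such as the Tanimoto coefficient. These kernels have closed forms too, but a closed form still leaves $N^2$ terms to add when there are $N$ test patterns. The Dirac kernel escapes this because equal patterns can be found by sorting. The kernel $K_1$ escapes it because it has only $L+1$ basis functions. Which other kernels escape it?

The closest earlier work concerns Euclidean space. Backurs, Indyk and Schmidt \cite{BIS} obtained quadratic lower bounds for problems with the Gaussian kernel from the Strong Exponential Time Hypothesis (SETH). Aggarwal and Alman \cite{AgA} located the threshold for Gaussian density estimation in dimension $\Theta(\log N)$. Alman, Chu, Schild and Song \cite{ACSS} classified analytic functions of the squared distance, in dimension $\Theta(\log N)$ and with error $2^{-{\rm polylog}\,N}$. They showed that, under SETH, the fast kernels are those approximated by polynomials of low degree. We borrow their idea of taking a linear combination of several kernel sums. On binary space, hardness is known for particular problems, such as counting pairs that are orthogonal modulo a prime \cite{W18} and counting matches with $\Theta(\log N)$ mismatches \cite{Map}.

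The Euclidean classification does not answer our question. Its reductions rescale the patterns, which takes them out of ${\cal B}$. Its criterion also fails on ${\cal B}$, where the Dirac kernel is easy although it has full rank and high degree. We give a classification on ${\cal B}$ that covers every kernel invariant under permutations of the features, in every dimension and for every additive error. The next section contains the statements and three lemmas. Sections 3 and 4 complete the proofs.

\section{Main Idea}

From now on $K$ is a rational-valued function on ${\cal B}\times{\cal B}$ that is unchanged when the same permutation is applied to the coordinates of both arguments. It is given by a table indexed by $|{\bf x}|$, $|{\bf y}|$ and $\langle{\bf x},{\bf y}\rangle$. Let $\delta\geq0$ be rational, and let $n\geq L$ be the number of bits describing the table and $\delta$.

The \emph{evaluation problem} is to compute Eq.~\ref{est} to within $\delta$ at each of $N$ given test patterns. Patterns may be repeated, and answers have length polynomial in $n$ and $\log N$. A randomized algorithm must get all the answers right with probability at least $2/3$.

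Put ${\bf x}^*={\bf x}$ if $|{\bf x}|\leq L/2$, and let ${\bf x}^*$ be the complement of ${\bf x}$ otherwise. The pairs with $|{\bf x}|=u$ and $|{\bf y}|=v$ form the \emph{class} $(u,v)$. Let $a\geq b$ be the two weights $|{\bf x}^*|,|{\bf y}^*|$, so that $a\leq L/2$. On the class,
\[
K({\bf x},{\bf y})=f(i),\qquad i=\langle{\bf x}^*,{\bf y}^*\rangle\in\{0,\dots,b\},
\]
for some function $f$. The \emph{depth} of $i$ is
\[
w(i)=\min\{a+b-2i,\;L-a-b+2i\}=\min\{d({\bf x},{\bf y}),\;L-d({\bf x},{\bf y})\}.
\]

A \emph{splitting} consists of integers $r,k\geq0$ and a polynomial $P$ of degree at most $k$. It expresses $f$ as
\begin{equation}\label{split}
f=G+P+E,
\end{equation}
where $G$ is the part of $f-P$ at depths less than $r$, and $E$ is the rest. The \emph{Dirac part} $G$ vanishes unless ${\bf x}$ differs in fewer than $r$ places from ${\bf y}$ or from its complement. The \emph{Walsh part} $P$ is a polynomial in $d({\bf x},{\bf y})$, and hence a combination of the products $\varphi_S({\bf x})\varphi_S({\bf y})$ with $|S|\leq k$. With $\sigma=\max|E|$, define
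\begin{equation}\label{gamma}
\Gamma=\Gamma(K,\delta)=\max_{\rm classes}\ \min_{\rm splittings}\ 2^r\,V(a,k)\Big(1+\frac\sigma\delta\Big).
\end{equation}
When $\delta=0$ we require $\sigma=0$ and omit the last factor.

Interpolating $f$ with $k=b$ shows that $\Gamma\leq2^{L/2}$, and that only $r\leq L$ and $k\leq b$ matter. For fixed $r$ and $k$, the best $P$ solves a linear program. Thus $\Gamma$ and the best splittings can be computed in time $n^{O(1)}$.

We compare the evaluation problem with \emph{counting orthogonal vectors} in dimension $D$. In that problem two lists of $N$ vectors in $\{0,1\}^D$ are given. For each vector of the second list, one must find how many vectors of the first are orthogonal to it.

\medskip
\noindent{\bf Theorem 1}

\noindent\emph{(a) For every $\varepsilon>0$ there is a constant $c$ such that, for all $K$ and $\delta$, the prototypes can be preprocessed in time $O(N^{1+\varepsilon}\Gamma^cn^{O(1)})$ so that the following holds. For any ${\bf y}$, the value $\hat p({\bf y})$ is obtained to within $\delta$ in time $O(N^{\varepsilon}\Gamma^cn^{O(1)})$, with failure probability at most $1/(3N)$. The algorithm is deterministic if $\delta=0$.}

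\noindent\emph{(b) Let $0<\eta\leq1/2$ and $c'=4^{1+1/\eta}+9$. Let $D\geq1/\eta$ be an integer, let $N\leq2^D$, and suppose that}
\begin{equation}\label{large}
\Gamma(K,\delta)>L\,2^{c'D}.
\end{equation}
\emph{Then counting orthogonal vectors in dimension $D$ reduces deterministically, in time $N2^{\eta D}n^{O(1)}$, to at most $2^{\eta D}$ instances of the evaluation problem for $K$ and $\delta$ with the same $N$.}
\medskip

Both parts are unconditional. To turn (b) into a lower bound we use the following hypothesis.
\begin{quote}
(H) For every $\varepsilon>0$ there is a $C\geq1$ such that no randomized algorithm counts orthogonal vectors in dimension $\lceil C\log N\rceil$ in time $O(N^{2-\varepsilon})$.
\end{quote}
This follows from the Orthogonal Vectors conjecture, which makes the same assertion about detecting one orthogonal pair. That conjecture follows from SETH for randomized algorithms \cite{IPZ,W05}. We write (H$'$) for the stronger form of (H) that also excludes algorithms which succeed only for infinitely many $N$. Any general lower bound has to include one for counting orthogonal vectors, since that problem is itself an evaluation problem.

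A \emph{family} consists of a kernel and an error for each $L$, computable in time $L^{O(1)}$. We write $\Gamma_L$ for its value of Eq.~\ref{gamma}.

\medskip
\noindent{\bf Corollary 1}

\noindent\emph{(i) Assume (H). If a family satisfies $\log\Gamma_L/\log L\to\infty$ and $\log\Gamma_{L+1}=O(\log\Gamma_L)$, then its evaluation problem cannot be solved in time $O(N^{2-\varepsilon}\Gamma_L^{o(1)})$ for any $\varepsilon>0$.}

\noindent\emph{(ii) Assume (H$'$). For an arbitrary family the following are equivalent:}
\begin{itemize}
\item \emph{evaluation is possible in time $N^{2-\varepsilon}L^{O(1)}$ for some $\varepsilon>0$;}
\item \emph{evaluation is possible in time $N^{1+\varepsilon}L^{O_\varepsilon(1)}$ for every $\varepsilon>0$;}
\item $\Gamma_L=L^{O(1)}$.
\end{itemize}

For the kernels of the Introduction, $\Gamma$ can be estimated explicitly. We write $A\approx B$ when each of $A,B$ is at most an absolute constant times the other, plus $O(\log L)$.

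\medskip
\noindent{\bf Corollary 2}~\emph{Let $L\geq2$. In (ii) and (iii) let $\ell=\log(1/\delta)$, with $0<\delta\leq1/2$.}

\noindent\emph{(i) For the kernel $K_t$ with $0\leq t<L$ and $\delta=0$,}
\[
\log\Gamma\approx\log V(L,\min\{t,L-1-t\}).
\]
\emph{(ii) For the Aitchison-Aitken kernel, scaled to be $\rho^{d({\bf x},{\bf y})}$ with $0<\rho<1$,}
\[
\log\Gamma\approx\min\Big\{L,\ \ell,\ \frac\ell\lambda,\ \kappa\log\Big(2+\frac L\kappa\Big)\Big\},
\]
\emph{where $\lambda=\log(1/\rho)$ and $\kappa=\ell/\log(2+1/\lambda)$.}

\noindent\emph{(iii) For the Tanimoto kernel $\langle{\bf x},{\bf y}\rangle/(|{\bf x}|+|{\bf y}|-\langle{\bf x},{\bf y}\rangle)$, with $0/0=1$, we have $\log\Gamma\approx\min\{L,\ell\}$.}
\medskip

The first lemma explains why the Dirac part is charged $2^r$ rather than $L^r$. The method of branching on a minority, and bounds of this form, are due to Cole, Gottlieb and Lewenstein \cite{CGL} and, for counting, to Alzamel et al.\ \cite{Map}. We include a short proof of the version that we need.

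\medskip
\noindent{\bf Lemma 1}~\emph{Let $1\leq r\leq L$ and $Q=\binom{r+\lfloor\log N\rfloor+1}{r}$. After preprocessing in time $NQ(L+\log N)^{O(1)}$, the numbers of prototypes at distances $0,\dots,r-1$ from any ${\bf y}$ can be found in time $Q(L+\log N)^{O(1)}$.}

\medskip
\noindent\emph{Proof:} For bits $\xi,\zeta$ and an indeterminate $z$,
\begin{equation}\label{bit}
z^{|\xi-\zeta|}=z^\xi z^\zeta+(1-z^2)\xi\zeta.
\end{equation}
We build a tree with levels $0,\dots,L$. A node at level $l$ holds a list $Z$ of prototypes, each with an exponent $0\leq\nu({\bf x})<r$. The node represents
\[
F_Z({\bf y})=\sum_{{\bf x}\in Z}z^{\nu({\bf x})+d_l({\bf x},{\bf y})},
\]
where $d_l$ is the distance in coordinates $l+1,\dots,L$. The root holds all the prototypes with exponent 0, and we want its polynomial modulo $z^r$. At level $L$ the polynomial does not depend on ${\bf y}$, and we store it.

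At a node of level $l<L$, fix a most frequent value of coordinate $l+1$ in $Z$. Call a pattern \emph{deviant} if it has the other value. The first child $Z'$ is obtained by raising the exponents of the deviant members by one and deleting those that reach $r$. The second child $Z''$ consists of the deviant members with their old exponents, so $|Z''|\leq|Z|/2$. Empty children are omitted. By Eq.~\ref{bit}, modulo $z^r$,
\[
F_Z({\bf y})=\begin{cases}
F_{Z'}({\bf y})&\text{if ${\bf y}$ is not deviant,}\\
zF_{Z'}({\bf y})+(1-z^2)F_{Z''}({\bf y})&\text{if ${\bf y}$ is deviant.}
\end{cases}
\]

Follow one pattern down the tree, giving it a state $(s,\tau)$ with $|Z|<2^\tau$. For a prototype, $s=r-\nu({\bf x})$. For a test pattern, $s$ records that $F_Z$ is needed modulo $z^s$. The initial state is $(r,\lfloor\log N\rfloor+1)$. The pattern either passes to one child in the same state, or to two children in states $(s-1,\tau)$ and $(s,\tau-1)$. It stops when $s$ or $\tau$ is zero. By Pascal's rule it visits at most $Q$ nodes on each level, and both time bounds follow. \hfill$\square$
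\medskip

The other two lemmas concern the differences
\[
\Delta^mf(i)=\sum_{s=0}^m(-1)^{m-s}\binom ms f(i+s),\qquad 0\leq i\leq b-m.
\]
Fix a class and positive integers $D,M$ with $M\leq D/2$, and put
\[
R(m)=2m\,2^{D/m}.
\]
This function decreases on $[1,M]$, because $M<D\ln2$. Also $R(M)\geq4D$, because $2^s\geq2s$ for $s\geq2$.

We call $(m,i)$ a \emph{window} of order $m$. Its \emph{left margin} is $L-a-b+i$ and its \emph{right margin} is $a-i-m$. The window is \emph{usable} if $1\leq m\leq M$ and both margins are at least $R(m)$. Near the ends of the range, only windows of high order need be usable. The point of the next lemma is that they nevertheless force $f$ to follow a single polynomial of low degree.

\medskip
\noindent{\bf Lemma 2}~\emph{Let $\gamma\geq0$. If $|\Delta^mf(i)|\leq\gamma$ for every usable window, then the class has a splitting with}
\[
2^rV(a,k)\leq2^{4R(M)}\qquad\text{\emph{and}}\qquad\sigma\leq L\,2^{6D}\gamma.
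\]

\noindent\emph{Proof:}

\emph{Scenario 1: $a<4R(M)$.} Take $r=0$ and $k=b$, and let $P$ interpolate $f$. Then $\sigma=0$ and $V(a,k)\leq2^a$.

\emph{Scenario 2: $a\geq4R(M)$.} In particular $a\geq32M$. Let $h\leq M$ be the least positive integer with $R(h)\leq a/4$. Put $k=h-1$ and $r=\lceil2R(M)\rceil$. If $k\geq1$ then $a<4R(k)=8k2^{D/k}$, so
\begin{equation}\label{V}
V(a,k)\leq(8e)^k2^D\leq10^D.
\end{equation}
This also holds if $k=0$. Since $R(M)\geq4D$, the first assertion follows.

Let $J$ be the interval of those $i\in\{0,\dots,b\}$ for which $L-a-b+i$ and $a-i$ are both at least $R(M)$. It contains every $i$ of depth at least $r$, because
\[
L-a-b+2i\leq2(L-a-b+i)\quad\text{and}\quad a+b-2i\leq2(a-i).
\]
We claim that
\begin{equation}\label{claim}
|\Delta^hf(i_0)|\leq6^D\gamma\qquad\text{whenever }\{i_0,\dots,i_0+h\}\subseteq J.
\end{equation}

A window $(m,i)$ has $i$ points of $\{0,\dots,b\}$ on its left and $i'=b-m-i$ on its right. Its margins are $(L-a-b)+i$ and $(a-b)+i'$. Of the two bracketed offsets we use only that each is at least $a-b$. By reflection we may therefore assume that $(h,i_0)$ has $i_0\leq i_0'$.

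Let ${\cal W}$ be the set of windows with $h\leq m\leq M$ and $i_0\leq i\leq i'$. Each has left margin at least $R(M)$, and right margin at least
\[
a-b+\frac{b-m}2\geq\frac{a-m}2\geq\frac a4\geq R(m).
\]
If a window in ${\cal W}$ is not usable, its left margin is thus less than $R(m)$. This gives $m<M$ and $i<R(m)$. It also gives $i'\geq i+2$: otherwise $i\geq(b-m-1)/2$, and the left margin is at least $(a-m-1)/2\geq a/4\geq R(m)$. Hence both windows on the right of the identity
\begin{equation}\label{pascal}
\Delta^mf(i)=\Delta^mf(i+1)-\Delta^{m+1}f(i)
\end{equation}
belong to ${\cal W}$.

Start from $(h,i_0)$ and apply Eq.~\ref{pascal} to every term whose window is not usable. The process ends, since $i+m$ increases. It produces a binary tree whose leaves are usable windows. A window $(m,i)$ occurs in this tree at most $\binom{i-i_0+m-h}{m-h}$ times. The number of internal nodes of order $m$ is therefore at most
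\begin{align*}
\sum_{0\leq s<R(m)}\binom{s+m-h}{m-h}
&=\binom{\lceil R(m)\rceil+m-h}{m-h+1}\leq V(\lceil R(m)\rceil+m-1,\,m)\\
&\leq\Big(\frac{e(R(m)+m)}m\Big)^m\leq9^m2^D.
\end{align*}
There is one more leaf than there are internal nodes, so the number of leaves is at most $1+2^D\sum_{m<M}9^m\leq2^D9^M\leq6^D$. This proves Eq.~\ref{claim}.

If $|J|\leq h$, let $P$ interpolate $f$ on $J$, so that $\sigma=0$. Otherwise let $i_1=\min J$, and let $P$ interpolate $f$ at the first $h$ points of $J$. For $i_1+j\in J$, Newton's formula with remainder gives
\[
(f-P)(i_1+j)=\sum_{s=0}^{j-h}\binom{j-1-s}{h-1}\Delta^hf(i_1+s).
\]
The coefficients add up to $\binom jh\leq\binom ah\leq L\,V(a,k)$. Eqs.~\ref{V} and \ref{claim} now give $\sigma\leq L\,60^D\gamma\leq L\,2^{6D}\gamma$. \hfill$\square$
\medskip

A usable window leaves enough coordinates free to encode a test of orthogonality. The encoding of short blocks by tables is a standard device (see, for example, \cite{CW}). The cancellation that follows it is of the same kind as in Lemma 1 of \cite{MA}.

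\medskip
\noindent{\bf Lemma 3}~\emph{Let $(m,i)$ be a usable window of the class $(u,v)$. For $T\subseteq\{1,\dots,m\}$ there are maps $X_T,Y_T:\{0,1\}^D\to{\cal B}$, computable in polynomial time, such that}
\begin{equation}\label{gadget}
\sum_T(-1)^{m-|T|}K(X_T(\alpha),Y_T(\beta))=
\begin{cases}\Delta^mf(i)&\text{if }\langle\alpha,\beta\rangle=0,\\0&\text{otherwise.}\end{cases}
\end{equation}

\noindent\emph{Proof:} It suffices to build a pattern of weight $a$ from $\alpha$ and one of weight $b$ from $\beta$. Orthogonality is symmetric, so we may then exchange their roles, and complement them, as needed to obtain weights $u$ and $v$.

Put $g=\lceil D/m\rceil$ and $q=2^g$, so that $qm\leq R(m)$. Pad $\alpha$ and $\beta$ with zeros and cut them into pieces $\alpha_s,\beta_s\in\{0,1\}^g$, $s=1,\dots,m$. For each $s$, reserve $2q$ coordinates labelled $(\omega,0)$ and $(\omega,1)$, with $\omega\in\{0,1\}^g$. On these coordinates:
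\begin{itemize}
\item The first pattern has exactly one 1 for each $\omega$. It lies at $(\omega,1)$ if $s\in T$ and $\langle\alpha_s,\omega\rangle=0$, and at $(\omega,0)$ otherwise.
\item The second pattern has a single 1, at $(\beta_s,1)$.
\end{itemize}
On the remaining coordinates the two patterns are fixed, with the pairs of bits $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ occurring respectively
\[
i,\qquad a-i-qm,\qquad b-i-m,\qquad L-a-b+i-qm+m
\]
times. These numbers add up to $L-2qm$, and they are non-negative because the window is usable.

The patterns have weights $a$ and $b$. Their inner product is $i+|T\cap U|$, where $U=\{s:\langle\alpha_s,\beta_s\rangle=0\}$. If $\langle\alpha,\beta\rangle=0$, then $U=\{1,\dots,m\}$ and the sum in Eq.~\ref{gadget} is $\Delta^mf(i)$. Otherwise some $s$ lies outside $U$, and the terms of any two sets that differ only in $s$ cancel. \hfill$\square$

\section{Proof of Theorem 1}

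\emph{Part (a).} We may assume $\varepsilon<1$. Compute a best splitting for every class, and group the prototypes by weight. The value $\hat p({\bf y})$ is a convex combination of the means of $K(\cdot,{\bf y})$ over the groups. It is enough to find each mean to within $\delta$, with failure probability at most $1/(3N(L+1))$. So fix a class, and take the three terms of Eq.~\ref{split} in turn.

The Dirac part is absent if $r=0$. Otherwise its sum is determined by the numbers of prototypes in the group at each distance below $r$ from ${\bf y}$ and from its complement. Lemma 1 supplies these numbers. With $\chi=2^{\varepsilon/2}-1$ and $\tau=\lfloor\log N\rfloor+1$, the binomial theorem gives
\[
Q\leq(1+\chi)^{r+\tau}\chi^{-r}\leq(2N)^{\varepsilon/2}(1+1/\chi)^r\leq(2N)^{\varepsilon/2}\,\Gamma^{\log(1+1/\chi)}.
\]

For the Walsh part, write $P(i)=\sum_{s\leq k}c_s\binom is$. Then $P(\langle{\bf x}^*,{\bf y}^*\rangle)$ is the sum of $c_{|S|}$ over the sets $S$ of size at most $k$ contained in the supports of both ${\bf x}^*$ and ${\bf y}^*$. Store in a search tree, for each such set that occurs, the number of prototypes in the group for which the support of ${\bf x}_j^*$ contains it. Each prototype and each test pattern involves at most $V(a,k)\leq\Gamma$ sets. This sum is also exact.

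The remainder is absent if $\sigma=0$. Otherwise average $E$ over
\[
\big\lceil2(\sigma/\delta)^2\ln(6N(L+1))\big\rceil
\]
prototypes drawn independently and uniformly from the group. Hoeffding's inequality gives the required error and failure probability, and $\sigma/\delta\leq\Gamma$.

There are $(L+1)^2$ classes, and powers of $\log N$ are $O(N^{\varepsilon/2})$. This proves (a).

\medskip
\emph{Part (b).} Put $M=\lfloor\eta D\rfloor$. Then $1\leq M\leq D/2$ and $M\geq\eta D/2$, so $R(M)\leq4^{1/\eta}D$. Put
\[
\gamma=2^{M+1}N\delta\leq2^{2D}\delta.
\]
If every usable window of every class had $|\Delta^mf(i)|\leq\gamma$, Lemma 2 would give
\[
\Gamma\leq2^{4R(M)}(1+L\,2^{8D})\leq L\,2^{c'D}.
\]
This includes the case $\delta=0$, where the lemma gives $\sigma=0$. It contradicts Eq.~\ref{large}. Hence some usable window has
\begin{equation}\label{big}
|\Delta^mf(i)|>2^{M+1}N\delta.
\end{equation}
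Eq.~\ref{large} implies $D\leq L$, so we can find this window by inspecting the table in time $n^{O(1)}$.

Let $\alpha^1,\dots,\alpha^N$ and $\beta^1,\dots,\beta^N$ be the two lists. For each of the $2^m\leq2^{\eta D}$ sets $T$, solve the evaluation problem with prototypes $X_T(\alpha^j)$ and test patterns $Y_T(\beta^j)$. Denote the estimate in Eq.~\ref{est} for these prototypes by $\hat p_T$. By Lemma 3, for each $\beta$ in the second list,
\[
\#\{j:\langle\alpha^j,\beta\rangle=0\}=\frac N{\Delta^mf(i)}\sum_T(-1)^{m-|T|}\,\hat p_T(Y_T(\beta)).
\]
Errors of at most $\delta$ in the values of $\hat p_T$ change the right side by less than $1/2$, by Eq.~\ref{big}. Rounding recovers every count, which proves (b). \hfill$\square$

\section{Proof of the Corollaries}

\emph{Proof of Corollary 1:} Suppose that there is an algorithm as in (i), or as in the first statement of (ii), with $\varepsilon<1$. Given $C\geq1$, put $D=\lceil C\log N\rceil$ and $\eta=\varepsilon/(4C)$. If $L$ satisfies Eq.~\ref{large}, Theorem 1(b) counts orthogonal vectors using $O(N^{\varepsilon/4})$ instances. We run the algorithm $O(D)$ times on each instance and take medians. All the answers are then accurate with probability at least $2/3$. It remains to choose $L$.

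For (i), take the least $L$ satisfying Eq.~\ref{large}. It exists and tends to infinity with $N$. Minimality gives $\log\Gamma_{L-1}\leq\log(L-1)+c'D$. The growth assumptions then give $\log\Gamma_L=O(\log N)$ and $L=N^{o(1)}$. So $L$ can be found in time $N^{o(1)}$, and the count takes time $N^{2-3\varepsilon/4+o(1)}$. Since $C$ was arbitrary, this contradicts (H).

In (ii), the third statement implies the second by Theorem 1(a), and the second implies the first. Suppose that the first holds and the third fails. Fix a small $\mu>0$, and search for an $L\leq N^\mu$ satisfying Eq.~\ref{large}. Since $\Gamma_L$ exceeds any fixed power of $L$ infinitely often, the search succeeds for infinitely many $N$ of the form $\lceil L^{1/\mu}\rceil$. The total time is $N^{2-3\varepsilon/4+O(\mu)}$, which is $O(N^{2-\varepsilon/2})$ when $\mu$ is small enough. This contradicts (H$'$). \hfill$\square$

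\medskip
\noindent\emph{Proof of Corollary 2:} Write $\theta=\log\Gamma$, and recall that $\theta\leq L/2$. Each of the three expressions is at most $L$, so for the lower bounds we may assume $\theta+1\leq L/6$. A best splitting with $k\leq b$ has $r,k\leq\theta$ and $\sigma\leq2^\theta\delta$. For the lower bounds we fix $a=\lfloor L/2\rfloor$.

(i) Let $K_L$ be the Dirac kernel as in \cite{MA}. Replacing $S$ by its complement in Eq.~\ref{trunc} gives
\[
K_t=K_L-(-1)^{d({\bf x},{\bf y})}K_{L-1-t}.
\]
The sign is constant on each class, and $K_L$ vanishes at positive depth. So the values of $\Gamma$ for $K_t$ and $K_{L-1-t}$ are within a factor 2, and we may assume $t\leq(L-1)/2$. Since $K_t$ is a polynomial of degree $t$ in the distance, $\Gamma\leq V(L,t)$.

The classes $(a,a)$ and $(a,a+1)$ realize all the even and all the odd distances, respectively. In both, the larger of the weights $|{\bf x}^*|,|{\bf y}^*|$ is $a$. Taking the larger $r$ and the larger $k$ from their best splittings, we obtain
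\[
K_t({\bf x},{\bf 0})=G_0(|{\bf x}|)+P_0(|{\bf x}|)+(-1)^{|{\bf x}|}P_1(|{\bf x}|),
\]
where $P_0,P_1$ have degree at most $k$, and $G_0$ vanishes on $[r,L-r]$.

Expand both sides in the functions $\varphi_S({\bf x})\varphi_S({\bf 0})$, and compare coefficients at the orders $s=|S|$ with $k<s<L-k$. The terms with $P_0$ and $P_1$ contribute nothing there. For the indicator of $|{\bf x}|=j$, the coefficient is a polynomial of degree $j$ in $s$ (a multiple of a Krawtchouk polynomial). For the indicator of $|{\bf x}|=L-j$, it is the same polynomial times $(-1)^s$. Hence, for each parity of $s$ in this range, the indicator of $s\leq t$ agrees with a polynomial of degree less than $r$.

At least $(L-1)/2-k\geq2r$ consecutive integers of the range exceed $t$, so both polynomials vanish identically. This forces $k\geq t$. Thus $\Gamma\geq V(a,t)$, and the bound $V(L,t)\leq2V(a,t)^2$ completes (i).

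For (ii) and (iii), take a best splitting of the class $(a,a)$ and put $m=k+1$. Consider the window corresponding to the distances $d_0,d_0+2,\dots,d_0+2m$, where $d_0=2\lceil r/2\rceil$. These distances lie between $r$ and $3\theta+3\leq L/2$, so $G$ vanishes on the window. Also $\Delta^mP=0$. For this window we therefore have
\begin{equation}\label{test}
|\Delta^mf|\leq2^m\sigma\leq2^{2\theta+1-\ell},\qquad
m\log\frac am\leq\log\binom am\leq\theta+\log L.
\end{equation}

(ii) Put $\Lambda=2+1/\lambda$. Here $|\Delta^mf|=\rho^{d_0}(1-\rho^2)^m$, and $1-\rho^2\geq1-e^{-\lambda}\geq1/\Lambda$. Eq.~\ref{test} gives
\[
\ell\leq(2\theta+1)+\lambda(\theta+1)+m\log\Lambda.
\]
Hence $\theta+1\geq\ell/6$, or $\theta+1\geq\ell/(3\lambda)$, or $m\geq\kappa/3$. In the last case we use $a\geq L/3$, $m\leq L/6$, and the fact that $s\log(2+L/s)$ increases with $s$. They give
\[
\theta+\log L\geq m\log\frac L{3m}\geq\frac m3\log\Big(2+\frac Lm\Big)\geq\frac\kappa9\log\Big(2+\frac L\kappa\Big).
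\]
This proves the lower bound.

For the upper bound, the splittings with $P=0$ and with $r=0$ or $r=\lceil\ell/\lambda\rceil$ give $\theta\leq\ell+1$ and $\theta\leq\ell/\lambda+2$. It remains to treat the case $\kappa\log(2+L/\kappa)\leq\ell/4$. Then $2+L/\kappa\leq\Lambda^{1/4}$, so $\Lambda\geq16$, $\lambda\leq\Lambda^{-1/2}$ and $L\lambda/\kappa\leq\Lambda^{-1/4}$. Truncate the expansion $\rho^d=\sum_s\binom ds(\rho-1)^s$ before the term of order $h=\lceil4\kappa\rceil$. By Taylor's theorem and $1-\rho\leq\lambda$, the error is at most
\[
\binom Lh\lambda^h\leq(L\lambda/\kappa)^h\leq\Lambda^{-\kappa}=\delta.
\]
Thus $\theta\leq1+\log V(L,h-1)=O(1+\kappa\log(2+L/\kappa))$.

(iii) The splitting with $r=0$ and $P=0$ gives $\theta\leq\ell+1$. On the class $(a,a)$ we have $f(i)=2a/(2a-i)-1$, so
\[
\Delta^mf(i)=\frac{2a\cdot m!}{(2a-i)(2a-i-1)\cdots(2a-i-m)}\geq\Big(\frac m{2ea}\Big)^m.
\]
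Eq.~\ref{test} now gives $\ell\leq2\theta+1+m\log(2ea/m)=O(\theta+\log L)$. \hfill$\square$

\section{Conclusion}

For kernels on binary space that treat all features alike, a single number $\Gamma$ governs the work of evaluating the estimate. Look-up of near matches, a Rademacher-Walsh expansion of low order and random sampling together give nearly linear time once $N$ exceeds a large power of $\Gamma$. When $N$ is a sufficiently small power of $\Gamma$ and $L=N^{o(1)}$, a subquadratic method for any such kernel would give one for counting orthogonal vectors. The reduction is unconditional, while the lower bounds rest on (H) or (H$'$). We have not determined the best power of $\Gamma$, and we have not treated relative error.

\begin{thebibliography}{99}
\bibitem{DH} R. O. Duda and P. E. Hart, \emph{Pattern Classification and Scene Analysis}, Wiley, 1973.
\bibitem{MA} H. Y. Mussa and A. M. Afzal, Estimating probability distributions using ``Dirac'' kernels (via Rademacher-Walsh polynomial basis functions), arXiv preprint, September 2016.
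\bibitem{AA} J. Aitchison and C. G. G. Aitken, Multivariate binary discrimination by the kernel method, \emph{Biometrika} 63 (1976) 413--420.
\bibitem{BIS} A. Backurs, P. Indyk and L. Schmidt, On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, NeurIPS 2017.
\bibitem{AgA} A. Aggarwal and J. Alman, Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation, CCC 2022; arXiv:2205.06249.
\bibitem{ACSS} J. Alman, T. Chu, A. Schild and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, FOCS 2020; arXiv:2011.02466.
\bibitem{W18} R. Williams, Counting solutions to polynomial systems via reductions, SOSA 2018.
\bibitem{Map} M. Alzamel, P. Charalampopoulos, C. S. Iliopoulos, T. Kociumaka, S. P. Pissis, J. Radoszewski and J. Straszy\'nski, Efficient computation of sequence mappability, arXiv:1807.11702.
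\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001) 512--530.
\bibitem{W05} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, \emph{Theoret. Comput. Sci.} 348 (2005) 357--365.
\bibitem{CGL} R. Cole, L.-A. Gottlieb and M. Lewenstein, Dictionary matching and indexing with errors and don't cares, STOC 2004.
\bibitem{CW} L. Chen and R. Williams, An equivalence class for orthogonal vectors, SODA 2019; arXiv:1811.12017.
\end{thebibliography}

\end{document}
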